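\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\bm}[1]{{\boldsymbol{#1}}}
\newcommand{\Jt}{\widetilde{J}}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\title{A short proof of approximate stationarity for Conservative Hamiltonian Monte Carlo using a push-forward symmetry}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Conservative Hamiltonian Monte Carlo is a sampling algorithm whose proposal map is reversible but need not preserve volume. McGregor and Wan bounded its pointwise error from stationarity when the Jacobian determinant in the acceptance probability is only approximated. We give a short proof of their theorem. The accepted density is a minimum of two functions, and the push-forward by the momentum-flipped proposal exchanges these two functions, up to the Jacobian error. A single comparison of minima then gives the theorem with a smaller, explicit constant, which can be attained. We also obtain the exact error when the determinant is replaced by one.
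\end{abstract}

\noindent{\small\textbf{Keywords:} Hamiltonian Monte Carlo $|$ approximate stationarity $|$ involution $|$ push-forward}

\bigskip

Markov Chain Monte Carlo algorithms, which go back to \cite{metropolis,hastings}, sample a target distribution by running a chain that leaves it stationary. In Hamiltonian Monte Carlo (HMC) \cite{duane,bourabee}, the state $\bm z=(\bm q,\bm p)\in\mathbb{R}^{2d}$ consists of a position and a momentum, the target is $\pi\propto\exp(-H)$, and a proposal $\Psi(\bm z)$ comes from a numerical integrator for the Hamiltonian $H$. If $\Psi$ is reversible and preserves volume, an acceptance test based on the energy error $\Delta H=H\circ\Psi-H$ makes $\pi$ stationary. Volume preservation can be dropped if the test also includes the Jacobian determinant $\det J_\Psi$ \cite{green,fang}.

This determinant is expensive to evaluate in high dimensions. For that reason, the Conservative Hamiltonian Monte Carlo (CHMC) algorithm of McGregor and Wan \cite{mw1,mw2} combines an energy-preserving integrator with an approximate determinant. Their main theorem \cite[Theorem 1]{mw2} bounds the resulting error from stationarity by the error in the determinant. The proof in \cite[Theorem 2.5]{mw1}, which builds on Fang, Sanz-Serna and Skeel \cite{fang}, evaluates two Dirac integrals separately, using a substitution and a determinant identity. It then expands the two resulting minima into absolute values and estimates these with an auxiliary inequality.

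However, one of these minima is the push-forward of the other, so only one has to be computed and neither has to be expanded. Our proof rests on this observation. Its ingredients are known. For exact acceptance probabilities, the symmetry of the accepted mass under an involution underlies Tierney's treatment of Metropolis--Hastings kernels \cite{tierney} and its extensions \cite{andrieu,glattholtz}, where the momentum flip is factored out as it is here. The Lipschitz property of the minimum is a standard tool for noisy Metropolis--Hastings algorithms \cite{alquier}. We use these ideas, but assume no result from those papers.

\section{Approximate stationarity of CHMC}

Let $R(\bm q,\bm p)=(\bm q,-\bm p)$ be the momentum flip. We write $J=\det J_\Psi$ for the exact determinant and $\Jt$ for its approximation, which is denoted by $\det\mathcal{J}_\Psi$ in \cite{mw2}. The next theorem has the hypotheses of \cite[Theorem 1]{mw2} and a stronger conclusion. Its complete proof is \emph{SI Appendix}, Section A.

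\begin{theorem}[Error from stationarity with an approximate Jacobian]\label{thm:main}
Let $\Psi$ be a $C^1$-diffeomorphism of $\mathbb{R}^{2d}$ with bounded first derivatives, $J>0$ and $R\circ\Psi\circ R\circ\Psi=I$. Let $\pi\in L^1\cap L^\infty$ be a density with $\pi\circ R=\pi$. Given $\Jt\in L^\infty$, set $\epsilon=J-\Jt$ and
\[
\alpha=\min\Bigl(1,\frac{\pi\circ\Psi}{\pi}\,\Jt\Bigr),\qquad
\rho(\bm z,\bm z')=\alpha(\bm z)\,\delta(\bm z'-\Psi(\bm z))+(1-\alpha(\bm z))\,\delta(\bm z'-R(\bm z)).
\]
Then the error $E(\bm z'):=\int\rho(\bm z,\bm z')\pi(\bm z)\,\mathrm{d}\bm z-\pi(\bm z')$ satisfies
\begin{equation}\label{eq:main}
|E(\bm z')|\le\max\bigl(\pi(\Psi(R\bm z')),\;J(R\bm z')\,\pi(\bm z')\bigr)\,\|\epsilon\|_\infty .
\end{equation}
In particular, with $\Delta H$ evaluated at $R\bm z'$,
\begin{equation}\label{eq:mw}
|E(\bm z')|\le C(\bm z')\,\pi(\bm z')\,\|\epsilon\|_\infty,\qquad
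C(\bm z')=2+\mathcal{O}(\Delta H)+|1-J(R\bm z')|.
\end{equation}
\end{theorem}

Inequality \eqref{eq:mw} is the bound of McGregor and Wan, and $\epsilon=0$ gives exact stationarity. For the choice $\Jt=1$ used in their experiments, the error has a closed form, derived in \emph{SI Appendix}, Section B.

\begin{corollary}[Exact error of CHMC with unit Jacobian approximation]\label{cor:unit}
If $\Jt=1$ in Theorem \ref{thm:main}, then
\[
E\circ R=(J-1)\min(\pi,\pi\circ\Psi),
\]
so \eqref{eq:mw} holds with $C=1$. In particular, if an integrator with step size $\tau$ has $\|J-1\|_\infty=\mathcal{O}(\tau^p)$, then $|E|\le\mathcal{O}(\tau^p)\,\pi$, whatever its energy error.
\end{corollary}

\subsection*{Interpretation details}
As usual, $\int g(\bm z)\,\delta(\bm z'-\Phi(\bm z))\,\mathrm{d}\bm z$ denotes the density at $\bm z'$ of the image of the measure $g\,\mathrm{d}\bm z$ under $\Phi$. Relations between densities hold almost everywhere, a notion which diffeomorphisms preserve. The energy error is determined by $e^{-\Delta H}=(\pi\circ\Psi)/\pi$. If $\pi$ is allowed to vanish, we read $\alpha\pi$ with the denominator cleared, as $\min(\pi,\Jt\cdot(\pi\circ\Psi))$. Then \eqref{eq:main} remains valid, and \eqref{eq:mw} applies wherever $\Delta H$ is defined.

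\section{Results}

We record two further facts about the constant. Neither is used in the proof of Theorem \ref{thm:main}, and both are verified in \emph{SI Appendix}, Section C.

\subsection*{Sharpness for energy-preserving proposals}
Suppose that $\pi\circ\Psi=\pi$ and that $\epsilon$ is a constant $\eta>0$. Then \eqref{eq:main} is an equality wherever $J(R\bm z')\le(1+\eta)^{-1}$ or $J(R\bm z')\ge1+\eta$. The first entry of the maximum is attained in the first region, and the second entry in the second.

\subsection*{Uniformity for large energy errors}
The term $\mathcal{O}(\Delta H)$ in \eqref{eq:mw} arises as $e^{-\Delta H}-1$. The same exponential is present in the explicit constant of \cite[Theorem 2.5]{mw1}. When $\Jt\ge0$, so that $\alpha$ takes values in $[0,1]$, one implied constant works for all energy errors, small or large.

\begin{proposition}[Uniform constant in the energy error]\label{prop:unif}
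If $\Jt\ge0$ in Theorem \ref{thm:main}, then $E=0$ wherever $\pi=0$, and elsewhere \eqref{eq:mw} holds with
\[
C(\bm z')=2+\|J\|_\infty\,|\Delta H(R\bm z')|+|1-J(R\bm z')|.
\]
\end{proposition}

\section{Discussion}

We have derived the approximate stationarity of CHMC from the symmetry that gives exact stationarity. The reduction of the error to a difference of two minima is already in \cite{mw1}. The simplification is that the push-forward produces the second minimum from the first and shows how to pair their entries. This removes the separate evaluation of the two integrals, the determinant identity, the expansion into absolute values and the auxiliary inequality. It also replaces the explicit factor $2+e^{-\Delta H}+J$ of \cite{mw1} by $\max(e^{-\Delta H},J)$. This comparison refers to the proof printed in \cite{mw1}; we have not examined the supplement to the revised version \cite{mw2}.

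Like the original theorem, our bound concerns one step of the chain. Turning it into a bound on the long-run bias requires information on mixing, as in \cite{alquier}. The effect of omitting the determinant altogether, which is the setting of Corollary \ref{cor:unit}, is also discussed by Brofos and Lederman \cite[Appendix C]{brofos}.

\section{Materials and methods}

The only outside result used to prove Theorem \ref{thm:main} is the change of variables formula: if $\Phi$ is a $C^1$-diffeomorphism of $\mathbb{R}^{2d}$ and $g\in L^1$, then the image of $g\,\mathrm{d}\bm z$ under $\Phi$ has the density $\Phi_*g=|\det J_{\Phi^{-1}}|\cdot(g\circ\Phi^{-1})$.

\appendix
\section*{SI Appendix}

\section{Proof of Theorem \ref{thm:main}}

\begin{proof}
Put $S=R\circ\Psi$. The hypotheses give $S\circ S=I$, $|\det J_S|=J$ and $\pi\circ S=\pi\circ\Psi$. The push-forward by $S$ is therefore
\[
S_*g=J\cdot(g\circ S).
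\]
It is linear, it commutes with minima because $J>0$, and $S_*S_*g=g$ because $S\circ S=I$.

Let $f=\alpha\pi$ and $h=\epsilon\cdot(\pi\circ S)$. Both are integrable, since $\int\pi\circ S=\int J\pi<\infty$. The kernel moves the accepted density $f$ by $\Psi=R\circ S$ and the rejected density $\pi-f$ by $R$. As $R$ preserves both volume and $\pi$,
\begin{equation}\label{eq:flux}
E\circ R=S_*f+(\pi-f)-\pi=S_*f-f .
\end{equation}
The definition of $\alpha$ gives the first line below. Applying $S_*$ to it and exchanging the two entries gives the second:
\begin{equation}\label{eq:swap}
\begin{aligned}
f&=\min(\pi,\;S_*\pi-h),\\
S_*f&=\min(\pi-S_*h,\;S_*\pi).
\end{aligned}
\end{equation}
If two numbers each change by at most $c$, so does their minimum. Since $S_*h=(\epsilon\circ S)\,J\pi$, it follows that
\[
|E\circ R|\le\max(|h|,|S_*h|)\le\max(\pi\circ\Psi,\;J\pi)\,\|\epsilon\|_\infty .
\]
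At the point $R\bm z'$, this is \eqref{eq:main}. It implies \eqref{eq:mw}, because $\pi\circ\Psi=e^{-\Delta H}\pi$ and
\[
\max(e^{-\Delta H},J)\le e^{-\Delta H}+J\le 2+(e^{-\Delta H}-1)+|1-J|.\qedhere
\]
\end{proof}

\section{Proof of Corollary \ref{cor:unit}}

\begin{proof}
For $\Jt=1$, we have $f=\min(\pi,\pi\circ S)=f\circ S$. Hence $S_*f=Jf$, and \eqref{eq:flux} becomes $E\circ R=(J-1)f$. The bounds follow from $0\le f\le\pi$ and $\epsilon=J-1$.
\end{proof}

\section{Sharpness and uniformity of the constant}

If $\pi\circ\Psi=\pi$ and $\epsilon=\eta>0$, then \eqref{eq:flux} and \eqref{eq:swap} give
\[
E\circ R=\bigl[\min(1-\eta J,\,J)-\min(1,\,J-\eta)\bigr]\pi .
\]
This equals $\eta\pi$ where $J\le(1+\eta)^{-1}$ and $-\eta J\pi$ where $J\ge1+\eta$. In both regions its absolute value is $\max(1,J)\,\pi\eta$, so \eqref{eq:main} is an equality.

\begin{proof}[Proof of Proposition \ref{prop:unif}]
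Let $m=\min(\pi,S_*\pi)$, so that $S_*m=m$, and let $t=\Jt/J\ge0$. The function $f=\min(\pi,t\,S_*\pi)$ lies between $m$ and $tm$. Hence
\[
|f-m|\le|1-t|\,m\le\min(\pi/J,\;\pi\circ S)\,\|\epsilon\|_\infty .
\]
Keeping only the second entry and applying $S_*$ gives $|S_*f-m|\le J\pi\|\epsilon\|_\infty$. By \eqref{eq:flux},
\[
|E\circ R|\le\bigl[J\pi+\min(\pi/J,\;\pi\circ\Psi)\bigr]\,\|\epsilon\|_\infty .
\]
The right side vanishes where $\pi=0$. Elsewhere it equals $[J+\min(1/J,e^{-\Delta H})]\,\pi\|\epsilon\|_\infty$. The chain rule for $S\circ S=I$ gives $1/J=J\circ S\le L:=\|J\|_\infty$. The function $s\mapsto\min(L,e^{-s})$ is $L$-Lipschitz and is at most $1$ at $s=0$. Therefore
\[
J+\min(1/J,e^{-\Delta H})\le J+1+L|\Delta H|\le 2+L|\Delta H|+|1-J|.\qedhere
\]
\end{proof}

\end{document}
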